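# A SHORT PROOF OF THE CASTELLANA–LEADBETTER CENTRAL LIMIT THEOREM FOR DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Castellana and Leadbetter showed that smoothed density estimators for a stationary sequence are asymptotically normal, under conditions on the smoothing functions, the bivariate densities and an array of strong mixing coefficients. A shorter, self-contained proof is given here under the same hypotheses. The decomposition into large and small blocks is replaced by one covariance estimate for adjacent stretches of equal length.

density estimation * strong mixing * central limit theorem

## 1. Introduction

Asymptotic normality of density estimators from dependent data has long been proved by the method of Bernstein [2], in which long blocks of observations are separated by short ones that are then discarded. The method remains in regular use (e.g. [5]). It is the method by which Castellana and Leadbetter obtained their main distributional result [4, Theorem 4.3], the subject of this paper.

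Their proof, which is the simplest known to us under their hypotheses, first selects a slowly divergent auxiliary sequence and cuts the sum into three parts. Two parts are removed by variance calculations. The third is compared with a sum of independent variables by the Volkonskii–Rozanov inequality [11], and the Lindeberg–Feller theorem is then applied. None of these steps is needed below. We add $p$ consecutive observations at a time, leaving no gaps, and show that each addition nearly multiplies the characteristic function by the same factor. The error is a single covariance. Mixing controls the part due to the remote past, and the Cauchy–Schwarz inequality controls the rest.

The ingredients have precedents. Telescoping a characteristic function into covariances of exponentials is the device of Bardet, Doukhan, Lang and Ragache [1, Lemma 3], the closest earlier argument we know. Separating the remote from the recent past is usual in term-by-term Lindeberg proofs (cf. [10, 7]), and adjacent blocks are used under projective conditions in [6]. Our observation is that, when this separation is made for $p$ terms at once, the crudest bounds suffice for the whole theorem. The later density results of [1, 3, 7] assume decay or summability of dependence coefficients, which [4] does not. The block-free martingale proof in [9] concerns $m$-dependent arrays.

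Section 2 contains the notation and two standard estimates, with proofs. The theorem is proved in Section 3, where the only limit theorem of probability used is Lévy's continuity theorem. For completeness, Section 4 gives a brief proof of the other well known result of [4], the variance rate $1/T$ for continuous observation under an integrability condition on the bivariate densities.

## 2. Notation and preliminary results

In Sections 2 and 3, $\{X_j;\ j\ge1\}$ is a strictly stationary sequence, $f$ is the density of $X_1$, and $f_r$ is that of $(X_1,X_{1+r})$. Following [4], dependence is measured by the *dependence index*

$$\beta_n=\sup_{x,y}\sum_{r=1}^n|f_r(x,y)-f(x)f(y)|$$

and by the *strong mixing coefficients*

$$\alpha_{n,l}=\max_{1\le r\le n-l}\ \sup_{B\in\mathcal M_0^r,\ C\in\mathcal M_{r+l}^n}|P(B\cap C)-P(B)P(C)|,\qquad 1\le l\le n-1,$$

where $\mathcal M_a^b=\sigma(X_j;\ a<j\le b)$. The estimator is

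$$\hat f_n(u)=\frac1n\sum_{j=1}^n\delta_n(u-X_j),$$

where $\{\delta_n\}$ is a *δ-sequence*. This means that, for some constant $A$ and every $\lambda>0$,

(i) $\int|\delta_n|\le A$ for all $n$;

(ii) $\int\delta_n=1$ for all $n$;

(iii) $\sup_{|x|>\lambda}|\delta_n(x)|\to0$;

(iv) $\int_{|x|\ge\lambda}|\delta_n(x)|\,dx\to0$.

We put $\alpha_n=\int\delta_n^2$, and assume it finite. For complex random variables we write $\|U\|=(E|U|^2)^{1/2}$ and $\operatorname{Cov}(U,V)=E[UV]-E[U]E[V]$, so that $|\operatorname{Cov}(U,V)|\le\|U\|\,\|V\|$.

The first lemma is the variance calculation of [4, Theorem 3.3], made directly from the axioms.

**Lemma 2.1.** *Let $f$ be continuous at $u$, let $\beta_n=o(\alpha_n)$, and write $\xi_j=\delta_n(u-X_j)$. Then $\alpha_n\to\infty$ and, uniformly in $1\le j\le n$,*

$$\operatorname{Var}(\xi_1+\dots+\xi_j)=j\alpha_n\,(f(u)+o(1)).$$

**Proof.** By (ii), (iv) and Cauchy–Schwarz, $1-o(1)\le\int_{-\lambda}^{\lambda}|\delta_n|\le(2\lambda\alpha_n)^{1/2}$ for every $\lambda>0$. Hence $\alpha_n\to\infty$.

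Given $\eta>0$, choose $\lambda$ with $|f(u-x)-f(u)|\le\eta$ for $|x|\le\lambda$, and put $s_n=\sup_{|x|>\lambda}|\delta_n(x)|$. Splitting the integrals at $|x|=\lambda$ gives

$$|E\xi_1|\le A(f(u)+\eta)+s_n,\qquad |E\xi_1^2-\alpha_nf(u)|\le\eta\alpha_n+s_n^2+Af(u)s_n.$$

Since $s_n\to0$ and $\eta$ is arbitrary, $\operatorname{Var}\xi_1=\alpha_n(f(u)+o(1))$. Finally,

$$\operatorname{Cov}(\xi_1,\xi_{1+r})=\iint\delta_n(u-x)\delta_n(u-y)[f_r(x,y)-f(x)f(y)]\,dx\,dy,$$

so that

$$|\operatorname{Var}(\xi_1+\dots+\xi_j)-j\operatorname{Var}\xi_1|\le2jA^2\beta_j. \tag{2.1}$$

The result follows since $\beta_j\le\beta_n=o(\alpha_n)$. □

The second lemma is the classical covariance bound for two bounded variables (cf. [8, 11]), proved by Hoeffding's identity.

**Lemma 2.2.** *Let $1\le r\le n-l$, and let $U,V$ be complex random variables, measurable for $\mathcal M_0^r$ and $\mathcal M_{r+l}^n$ respectively, with $|U|\le a$ and $|V|\le b$. Then $|\operatorname{Cov}(U,V)|\le16ab\,\alpha_{n,l}$.*

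**Proof.** For real variables, $U+a=\int_{-a}^aI(U>x)\,dx$, and likewise for $V$. Hence

$$|\operatorname{Cov}(U,V)|=\left|\int_{-a}^a\int_{-b}^b\operatorname{Cov}\big(I(U>x),I(V>y)\big)\,dy\,dx\right|\le4ab\,\alpha_{n,l}.$$

In the complex case the real and imaginary parts give four such terms. □

## 3. Asymptotic normality

The following is Theorem 4.3 of [4].

**Theorem 3.1.** *Let $\{\delta_n\}$ be a δ-sequence with $\alpha_n=o(n)$ and $\sup_x|\delta_n(x)|\le K_0\alpha_n$ for some constant $K_0$. Suppose that $\beta_n=o(\alpha_n)$, and that there are positive integers $k_n$ with*

$$k_n(\alpha_n/n)^{1/2}\to0,\qquad (n\alpha_n)^{1/2}\alpha_{n,k_n}\to0. \tag{3.1}$$

*If $f$ is continuous at $u$ and $f(u)\ne0$, then*

$$n^{1/2}\big(\hat f_n(u)-E\hat f_n(u)\big)\big/(\alpha_nf(u))^{1/2}$$

*converges in distribution to the standard normal law.*

**Proof.** Dependence on $n$ is suppressed in the notation. Write $k=k_n$ and

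$$S_j=(n\alpha_nf(u))^{-1/2}\sum_{r=1}^j(\xi_r-E\xi_r),$$

so that $S_n$ is the variable in the theorem. Each normalized summand has modulus at most $\varepsilon=2K_0(\alpha_n/(nf(u)))^{1/2}$. Lemma 2.1 and (3.1) give

$$\|S_j\|^2\sim j/n\ \text{ uniformly in } 1\le j\le n,\qquad k\varepsilon\to0,\qquad n\varepsilon\,\alpha_{n,k}\to0. \tag{3.2}$$

Put $p=\lceil(k/\varepsilon)^{1/2}\rceil$ and $m=\lfloor n/p\rfloor$. Then $k/p\to0$ and $p\varepsilon\to0$. Since $n\varepsilon\to\infty$, it follows that $m\to\infty$ and $mp/n\to1$. Take $n$ so large that $k<p$.

Fix a real $t$, and write $Z_j=e^{itS_j}$ and $\varphi_j=EZ_j$. For $p\le j\le n-p$ let $D=e^{it(S_{j+p}-S_j)}-1$. By stationarity,

$$\varphi_{j+p}-\varphi_j\varphi_p=\operatorname{Cov}(Z_j,D)=\operatorname{Cov}(Z_{j-k},D)+\operatorname{Cov}(Z_j-Z_{j-k},D).$$

The inequality $|e^{ix}-1|\le|x|$ gives $|D|\le|t|p\varepsilon$, $\|D\|\le|t|\,\|S_p\|$ and $\|Z_j-Z_{j-k}\|\le|t|\,\|S_k\|$. Also $Z_{j-k}$ is $\mathcal M_0^{j-k}$-measurable and $D$ is $\mathcal M_j^n$-measurable. Applying Lemma 2.2 to the first covariance on the right and Cauchy–Schwarz to the second, we obtain

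$$|\varphi_{j+p}-\varphi_j\varphi_p|\le16|t|\,p\varepsilon\,\alpha_{n,k}+t^2\|S_k\|\,\|S_p\|. \tag{3.3}$$

Use (3.3) for $j=p,2p,\dots,(m-1)p$. The errors at most add, because $|\varphi_p|\le1$. Since also $|S_n-S_{mp}|\le p\varepsilon$,

$$|\varphi_n-\varphi_p^m|\le|t|\,p\varepsilon+16|t|\,n\varepsilon\,\alpha_{n,k}+t^2m\|S_k\|\,\|S_p\|. \tag{3.4}$$

By (3.2), $m\|S_k\|\,\|S_p\|\sim(k/p)^{1/2}$, and all three terms tend to zero.

Finally $ES_p=0$ and $|S_p|\le p\varepsilon\to0$, so Taylor's formula gives

$$\varphi_p=1-\big(\tfrac12t^2+O(p\varepsilon)\big)\|S_p\|^2=1-\frac{t^2+o(1)}{2m}.$$

Thus $\varphi_p^m\to e^{-t^2/2}$, and so $\varphi_n\to e^{-t^2/2}$. The continuity theorem completes the proof. □

It may be seen from (3.3) why no gaps are required. The $k$ observations preceding a stretch enter only through a covariance with $D$, which is itself small. Their cost is therefore the product $\|S_k\|\,\|S_p\|=o(1/m)$, rather than $\|S_k\|$ alone. The smallness of $D$ also puts the factor $p\varepsilon$ in the mixing term, so that $p$ cancels on summation and exactly the second expression in (3.1) remains, up to a constant. For this reason $p$ can be given explicitly, without reference to the mixing coefficients.

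The same factor is not enough if the observations are added singly. Bounding the $k$ nearest terms one by one in absolute value then yields an estimate of order $(k+\beta_n)/\alpha_n$, which need not tend to zero. For example, if $\alpha_n=n^{1/5}$ and $\alpha_{n,l}\le Cl^{-7/4}$, then (3.1) holds with $k_n=\lfloor n^{3/8}\rfloor$, whereas $k_n/\alpha_n\to\infty$.

Note also that variances were used only at the two lengths $k$ and $p$, and that $p=o((n/\alpha_n)^{1/2})$. By (2.1), the theorem therefore remains true when $\beta_n=o(\alpha_n)$ is weakened to $\beta_{q_n}=o(\alpha_n)$, where $q_n=\lfloor(n/\alpha_n)^{1/2}\rfloor$.

## 4. Continuous parameter processes

Let $\{X_s;\ s\ge0\}$ now be a measurable, strictly stationary process with marginal density $f$, and let $(X_0,X_s)$ have density $f_s$ for each $s>0$. Let $\{\delta_T\}$ satisfy (i)–(iv) as $T\to\infty$, and put

$$\hat f_T(u)=\frac1T\int_0^T\delta_T(u-X_s)\,ds,\qquad g_s(x,y)=f_s(x,y)-f(x)f(y).$$

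The next result is Theorem 5.2 of [4]. Its original proof is already short. The version below merely takes the limit at each lag before integrating, and no new idea is claimed for it.

**Theorem 4.1.** *Suppose that $|g_s(x,y)|\le\Psi(s)$ for all $x,y$, where $\Psi\in L_1(0,\infty)$. If $f$ is continuous at $u$ and each $f_s$ is continuous at $(u,u)$, then*

$$T\operatorname{Var}\hat f_T(u)\to2\int_0^\infty g_s(u,u)\,ds.$$

**Proof.** Put $c_T(s)=\iint\delta_T(x)\delta_T(y)g_s(u-x,u-y)\,dx\,dy$, so that $|c_T(s)|\le A^2\Psi(s)$. For large $T$, the quantity $\mu_T=E|\delta_T(u-X_0)|$ is finite by (i), (iii) and continuity of $f$ at $u$. Moreover $E|\delta_T(u-X_0)\delta_T(u-X_s)|\le\mu_T^2+A^2\Psi(s)$. Fubini's theorem and stationarity therefore give

$$T\operatorname{Var}\hat f_T(u)=2\int_0^T(1-s/T)\,c_T(s)\,ds. \tag{4.1}$$

By (i) and (ii), for every $\lambda>0$,

$$|c_T(s)-g_s(u,u)|\le A^2\sup_{|x|,|y|\le\lambda}|g_s(u-x,u-y)-g_s(u,u)|+4A\Psi(s)\int_{|x|>\lambda}|\delta_T(x)|\,dx.$$

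Letting $T\to\infty$ and then $\lambda\to0$ shows that $c_T(s)\to g_s(u,u)$ whenever $\Psi(s)<\infty$. The result follows from (4.1) by dominated convergence. □

## References

[1] J.-M. Bardet, P. Doukhan, G. Lang and N. Ragache, Dependent Lindeberg central limit theorem and some applications, ESAIM Probab. Stat. 12 (2008) 154–172.

[2] S. Bernstein, Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes, Math. Ann. 97 (1927) 1–59.

[3] D. Bosq, F. Merlevède and M. Peligrad, Asymptotic normality for density kernel estimators in discrete and continuous time, J. Multivariate Anal. 68 (1999) 78–95.

[4] J.V. Castellana and M.R. Leadbetter, On smoothed probability density estimation for stationary processes, Stochastic Process. Appl. 21 (1986) 179–193.

[5] H. Daayeb, S. Khardani and F. Ouimet, Dirichlet kernel density estimation for strongly mixing sequences on the simplex, arXiv:2506.08816 (2025).

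[6] J. Dedecker and F. Merlevède, Necessary and sufficient conditions for the conditional central limit theorem, Ann. Probab. 30 (2002) 1044–1081.

[7] M. El Machkouri, Asymptotic normality of the Parzen–Rosenblatt density estimator for strongly mixing random fields, Stat. Inference Stoch. Process. 14 (2011) 73–84.

[8] I.A. Ibragimov, Some limit theorems for stationary processes, Theory Probab. Appl. 7 (1962) 349–382.

[9] S. Janson, A central limit theorem for m-dependent variables, arXiv:2108.12263 (2021).

[10] E. Rio, About the Lindeberg method for strongly mixing sequences, ESAIM Probab. Stat. 1 (1995/97) 35–61.

[11] V.A. Volkonskii and Yu.A. Rozanov, Some limit theorems for random functions I, Theory Probab. Appl. 4 (1959) 178–197.
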